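# BLASCHKE–SANTALÓ AND BOURGAIN–MILMAN INEQUALITIES FOR SADDLE FUNCTIONS AND DUAL MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

The functional Blaschke–Santaló inequality and its reverse are extended from convex functions to closed, nondegenerate saddle functions. The logarithm of an integral is replaced by the value of a zero-sum game in which each player randomizes and is rewarded with the entropy of the chosen strategy. This value is shown to exist without compactness or smoothness assumptions. For an even function of $m$ maximizing and $n$ minimizing variables, the values of the function and of its conjugate have a sum between $-5m$ and $5n$. Each bound is independent of the other player's dimension, and its order of growth is best possible. The result extends to functions without symmetry. Under strong consistency it yields a version of McLinden's duality theorem in mixed strategies, with error terms of the same kind.

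**1. Introduction.** Let Lebesgue measure on $R^d$ be divided by $(2\pi)^{d/2}$, as it will be throughout. For an even convex function $f$ with $0<\int e^{-f}<\infty$ and conjugate $f^*$, one has

$$2^{-d}\le \int e^{-f}\int e^{-f^*}\le 1 .$$

The upper bound is Ball's functional form [2] of the Blaschke–Santaló inequality. It was extended to functions without symmetry by Artstein-Avidan, Klartag and Milman [1]. The lower bound is the functional form of the Bourgain–Milman inequality [7], due to Klartag and Milman [13], with the constant of Berndtsson [3].

Conjugacy is also defined for saddle functions, and McLinden [16] showed that Fenchel's Duality Theorem [11] extends to the pair of problems

$$\text{(I)}\qquad \operatorname*{maximin}_{x,\ y}\ \{K(x,y)-L(A(x,y))\},$$

$$\text{(II)}\qquad \operatorname*{minimax}_{z,\ w}\ \{L^*(z,w)-K^*(A^*(z,w))\}.$$

In these, $K$ is a closed proper concave-convex function on $R^m\times R^n$, $L$ is a closed proper convex-concave function on $R^p\times R^q$, and $A=A_1\times A_2$ is linear. The purpose of this paper is to carry the two integral inequalities into the same setting.

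The first obstacle is one that McLinden singles out, the choice between "sup inf" and "inf sup". It becomes worse when extrema are replaced by integrals. For $K=-x^2/2+bxy+y^2/2$, the two natural expressions

$$\log\int\Big(\int e^{-K}dy\Big)^{-1}dx,\qquad -\log\int\Big(\int e^{K}dx\Big)^{-1}dy$$

differ by $\log(1+b^2)$. Nor can the players be treated one at a time. In this example $K^*=K/(1+b^2)$, so $\int e^{-K(0,\cdot)}\int e^{-K^*(0,\cdot)}$ is unbounded in $b$.

We therefore let the players randomize simultaneously. Write $C\times D$ for the interior of $\operatorname{dom}K$ and $h$ for entropy. For probability measures $\mu$ on $C$ and $\nu$ on $D$, put

$$P(\mu,\nu)=\iint K\,d\mu\,d\nu+h(\mu)-h(\nu).$$

We assume that $K$ is *nondegenerate*. This means that $C\times D$ is nonempty and that, for $(x,y)\in C\times D$, neither $K(\cdot,y)$ nor $K(x,\cdot)$ is finite and affine along a whole line. Otherwise one of the players has no strategy with a density, or can gain unlimited entropy at no cost. Nondegeneracy passes from $K$ to $K^*$.

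Our first result is that *the game with payoff $P$, in which $\mu$ and $\nu$ must have barycenters $x\in C$ and $y\in D$, has a finite value $K^\sharp(x,y)$.* We call this the *mixed value*. For an even convex function, $f^\sharp(0)=-\log\int e^{-f}$.

Set

$$\gamma=7\log 2<5 .$$

The main theorem states that *for every closed nondegenerate $K$,*

$$-\gamma m\ \le\ (K^*)^\sharp-(K^\sharp)^*\ \le\ \gamma n$$

*on the interior of $\operatorname{dom}K^*$, and the middle term vanishes when $K$ is quadratic.* In particular, *if $K$ is also even, then*

$$-\gamma m\ \le\ K^\sharp(0,0)+(K^*)^\sharp(0,0)\ \le\ \gamma n .$$

For $m=0$ the left inequality is the Blaschke–Santaló inequality with its exact constant, and the right one is the Bourgain–Milman inequality. For $n=0$ the roles are exchanged. The two classical inequalities are thus the extreme cases of a single inequality for saddle functions. The constant $\gamma$ cannot be lowered below $\log(2\pi/e)$. We do not determine its best value, which already for $m=0$ is the functional form of Mahler's problem.

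Now let $(\mathrm I^\sharp)$ and $(\mathrm{II}^\sharp)$ be obtained from (I) and (II) by replacing $K$, $L$, $K^*$ and $L^*$ with their mixed values. These two problems are in general no longer dual to each other. Nevertheless, *if $K$ and $L$ are nondegenerate and (I) is strongly consistent, then*

$$\sup\inf(\mathrm I^\sharp)-\gamma(n+q)\le\sup\inf(\mathrm{II}^\sharp)\le\inf\sup(\mathrm{II}^\sharp)\le\inf\sup(\mathrm I^\sharp)+\gamma(m+p).$$

With only one player, this says that weak duality in mixed strategies is the Blaschke–Santaló inequality, while the Bourgain–Milman inequality bounds the duality gap.

These duality statements come from one comparison. We construct a saddle function $\tilde K$, by means of a Laplace transform, for which

$$\tilde K-\gamma m\le K^\sharp\le\tilde K,\qquad \tilde K^*\le (K^*)^\sharp\le\tilde K^*+\gamma n .$$

The central point is the inequality $\tilde K-\gamma m\le K^\sharp$. The maximizing player needs a single strategy which works against all replies, with a loss that does not grow with $n$. An application of the Bourgain–Milman inequality in $R^{m+n}$ would lose a multiple of $m+n$. The same estimate gives an inequality of Rogers–Shephard type for the mean fiber of a convex body, with a constant independent of the dimension of the base.

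To our knowledge the results are new when $m$ and $n$ are both positive. The closest earlier work consists of [16], the inequalities quoted above, and their entropy formulations by Fathi [10] and by Fradelizi, Gozlan, Sadovsky and Zugmeyer [12]. We use the classical inequalities and McLinden's theorem as ingredients and do not reprove them. Equilibria of $P$ are continuous analogues of the logit equilibria of McKelvey and Palfrey [15]; for compact strategy spaces see [9]. The use of the logarithmic Laplace transform as a smoothed conjugate is familiar in convex geometry; see [4].

The paper continues with Preliminaries (§2), Existence of Mixed Values (§3), The Upper Estimate (§4), The Lower Estimate (§5), Duality for Mixed Values (§6), and Fibers of Convex Bodies (§7).

**2. Preliminaries.** Our terminology is that of Rockafellar [18]. The space $R^0$ is a point of mass one. The letters $c$ and $M$ denote positive constants which may change from line to line.

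A probability measure $\nu$ with density $\rho$ has entropy $h(\nu)=-\int\rho\log\rho$. It is *centered* if its barycenter is $0$. For an open convex set $D$ and $y\in D$, let $\mathcal M(D,y)$ be the set of probability measures with bounded density, compact support in $D$, and barycenter $y$. These are the admissible strategies. We write $K(\mu,y)=\int K(x,y)\,d\mu(x)$, and similarly $K(x,\nu)$.

We recall the structure of closed saddle functions [18, §§34, 37]. Equivalence classes of closed proper concave-convex functions correspond bijectively to closed proper convex functions $F$ on $R^m\times R^n$. With $G(x,v)=F^*(-x,v)$, the greatest and least members of the class are

$$\inf_u\{F(u,y)+\langle u,x\rangle\}\qquad\text{and}\qquad\sup_v\{\langle v,y\rangle-G(x,v)\}.\tag{1}$$

We call $F$ and $G$ the first and second *parents*. The conjugate class is obtained by interchanging them. The projections of $\operatorname{dom}F$ on the two factors are $\operatorname{dom}_1K^*$ and $\operatorname{dom}_2K$. Those of $\operatorname{dom}G$ are $\operatorname{dom}_1K$ and $\operatorname{dom}_2K^*$.

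By [18, 6.8 and 13.4.2], $K$ is nondegenerate exactly when $\operatorname{dom}F$ and $\operatorname{dom}G$ have interior points. This condition is symmetric in $K$ and $K^*$. *From now on $K$ is closed, proper and nondegenerate.* We write $C^*\times D^*$ for the interior of $\operatorname{dom}K^*$.

All members of the class agree and are continuous on $C\times D$, so we may take $K$ to be the first function in (1). For $y\in D$, the function $K(\cdot,y)$ is closed proper concave with effective domain $\operatorname{dom}_1K$ [18, 34.3]. By (1), $K(x,y)\le M(1+|x|)$ for $y$ in a compact subset of $D$, and $K(x,y)\ge-M(1+|y|)$ for $x$ in a compact subset of $C$. Hence $P(\mu,\nu)$ is defined, and Fubini's theorem applies, when one measure is admissible and the other has finite entropy and first moment.

We need five known results. In the first three, $f$ is a proper convex function on $R^d$ with $0<\int e^{-f}<\infty$.

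(A) [1], [14]. If $e^{-f}$ has barycenter $0$, then $\int e^{-f}\int e^{-f^*}\le1$. Equality holds exactly when $f$ is a positive definite quadratic form plus a constant.

(B) [3, Theorem 2.1]. If $f$ is even, then $\int e^{-f}\int e^{-f^*}\ge2^{-d}$.

(C) [8]. If $f_0(u)=\inf_a\frac12\{f(a+u)+f(a-u)\}$, then $\int e^{-f_0}\le2^d\int e^{-f}$.

(D) (Prékopa–Leindler [17].) If nonnegative measurable functions satisfy $\ell(\frac{y+y'}2)^2\ge\ell_1(y)\ell_2(y')$ for all $y,y'$, then $(\int\ell)^2\ge\int\ell_1\int\ell_2$. Marginals of log-concave functions are log-concave.

(E) [6]. The second moment of a log-concave probability measure is at most a constant times the square of its first absolute moment. Weak limits of log-concave probability measures are log-concave, and an absolutely continuous log-concave measure has a log-concave density.

We also use Gibbs' inequality

$$\int f\,d\nu-h(\nu)\ge-\log\int e^{-f}.\tag{2}$$

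When both sides are finite, equality holds exactly when $\nu$ is proportional to $e^{-f}$.

LEMMA 1. *Let $f$ be closed proper convex, and suppose $\operatorname{dom}f$ and $\operatorname{dom}f^*$ have interior points. Then $\Lambda_f(\xi)=\log\int e^{\langle\xi,\cdot\rangle-f}$ is closed proper convex, and*

$$\operatorname{dom}\Lambda_f=\operatorname{int}\operatorname{dom}f^*,\qquad\operatorname{dom}\Lambda_f^*=\operatorname{int}\operatorname{dom}f .$$

*Proof.* Convexity and lower semicontinuity follow from Hölder's inequality and Fatou's lemma. If $\xi\in\operatorname{int}\operatorname{dom}f^*$, then $f-\langle\xi,\cdot\rangle\ge c|\cdot|-M$, and the integral converges. Otherwise $f-\langle\xi,\cdot\rangle$ has an unbounded level set with interior points [18, 14.2.2]. This set has infinite volume, and the integral diverges.

If $a\in\operatorname{int}\operatorname{dom}f$, Jensen's inequality on a small ball about $a$ gives $\Lambda_f\ge\langle\cdot,a\rangle-M$, so $\Lambda_f^*(a)<\infty$. Otherwise there is $\theta$ with $\langle\theta,a'-a\rangle<0$ for all $a'\in\operatorname{int}\operatorname{dom}f$. For $\xi\in\operatorname{dom}\Lambda_f$, dominated convergence then gives $\Lambda_f(\xi+t\theta)-\langle\xi+t\theta,a\rangle\to-\infty$ as $t\to\infty$. Thus $\Lambda_f^*(a)=\infty$. ∎

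Define

$$\Lambda(x,v)=\log\iint\exp\{-\langle u,x\rangle+\langle v,y\rangle-F(u,y)\}\,du\,dy,$$

and let $\tilde K$ be a closed proper concave-convex function whose second parent is $\Lambda$. By Lemma 1,

$$\operatorname{dom}\tilde K=C\times D,\qquad\operatorname{dom}\tilde K^*=C^*\times D^*.\tag{3}$$

On these sets,

$$\tilde K(x,y)=\sup_v\{\langle v,y\rangle-\Lambda(x,v)\},\qquad\tilde K^*(u,v)=\inf_x\{\langle u,x\rangle+\Lambda(x,v)\}.\tag{4}$$

Translating $K$ translates $\tilde K$ and the game in the same way. In the proofs of Theorems 1, 2 and 3 we therefore take the point under consideration to be $(0,0)$.

**3. Existence of mixed values.** We begin with two lemmas about a single player. An *exhaustion* of an open convex set $D\ni0$ is an increasing sequence of compact convex neighborhoods of $0$ in $D$ whose interiors cover $D$.

LEMMA 2. *Let $f$ be continuous on an open convex set $D\ni0$, and let $T\subset D$ be a compact convex neighborhood of $0$. Among centered probability measures on $T$, the quantity $\int f\,d\nu-h(\nu)$ has a unique minimizer. Its density is proportional to $e^{\langle v,\cdot\rangle-f}$ on $T$ for some $v$, and it depends continuously on $f|_T$ in the uniform norm. Moreover,*

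$$\inf_{\nu\in\mathcal M(D,0)}\Big\{\int f\,d\nu-h(\nu)\Big\}=-\min_v\log\int_De^{\langle v,\cdot\rangle-f}.\tag{5}$$

*Proof.* The function $\lambda_T(v)=\log\int_Te^{\langle v,\cdot\rangle-f}$ is smooth and strictly convex, and it tends to infinity with $|v|$. At its minimizer the corresponding density is centered. By (2), this density is the unique solution on $T$, and its value is $-\min\lambda_T$. Uniform convergence of $f$ implies uniform convergence of $\lambda_T$, hence convergence of the minimizer and of the density.

Along an exhaustion $T_k$, the functions $\lambda_{T_k}$ increase to $\lambda_D$. Put $s=\sup_k\min\lambda_{T_k}$, so that the left side of (5) is $-s$ and $\lambda_D\ge s$. If $s<\infty$, the nested nonempty compact sets $\{\lambda_{T_k}\le s\}$ have a common point, at which $\lambda_D=s$. This proves (5). ∎

LEMMA 3. *Let $\nu$ be a centered probability measure with a log-concave density, carried by an open convex set $D\subset R^n$. For each $\varepsilon>0$ there is $\nu'\in\mathcal M(D,0)$ such that $h(\nu')\ge h(\nu)-\varepsilon$ and $\int f\,d\nu'\le\int f\,d\nu$ for every finite convex $f$ on $D$.*

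*Proof.* After subtracting an affine function we may assume $f\ge0=f(0)$. The density of $\nu$ is bounded, and it is bounded away from zero on a ball in $D$ of some radius $2r$ about $0$. For $|b|\le r$, the number $f(b)$ is at most the average of $f$ over the ball of radius $r$ about $b$. Using convexity along rays from $0$, we obtain

$$f(b)\le M|b|\int f\,d\nu\qquad(|b|\le r),$$

with $M$ independent of $f$.

Let $Y_k$ have the law of $\nu$ conditioned on the set $T_k$ of an exhaustion. Fix $0<t<1$ and put $b_k=-(1-t)\,\mathbb EY_k/t$, so that $b_k\to0$. For large $k$, the law $\nu'$ of $(1-t)Y_k+tb_k$ belongs to $\mathcal M(D,0)$ and satisfies

$$\int f\,d\nu'\le\Big(\frac{1-t}{\nu(T_k)}+tM|b_k|\Big)\int f\,d\nu\le\int f\,d\nu .$$

As $k\to\infty$, its entropy tends to $h(\nu)+n\log(1-t)$. It remains to take $t$ small. ∎

THEOREM 1. *For each $(x,y)\in C\times D$,*

$$\sup_{\mu\in\mathcal M(C,x)}\ \inf_{\nu\in\mathcal M(D,y)}P(\mu,\nu)=\inf_{\nu\in\mathcal M(D,y)}\ \sup_{\mu\in\mathcal M(C,x)}P(\mu,\nu).$$

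*The common value $K^\sharp(x,y)$ is finite, and $K^\sharp$ is concave-convex. There are probability measures $\bar\mu$ on $C$ and $\bar\nu$ on $D$, with log-concave densities and barycenters $x$ and $y$, such that*

$$P(\mu,\bar\nu)\le K^\sharp(x,y)\le P(\bar\mu,\nu)\tag{6}$$

*for all $\mu\in\mathcal M(C,x)$ and $\nu\in\mathcal M(D,y)$.*

*Proof.* Let $S_k$ and $T_k$ be exhaustions of $C$ and $D$. To a pair $(\mu,\nu)$ of probability measures on $S_k$ and $T_k$, assign the pair of minimizers given by Lemma 2 for $-K(\cdot,\nu)$ and $K(\mu,\cdot)$. Since $K$ is uniformly continuous on $S_k\times T_k$, this map is weakly continuous. By the Schauder–Tychonoff theorem it has a fixed point $(\mu_k,\nu_k)$. Both measures are admissible and log-concave. With $V_k=P(\mu_k,\nu_k)$, we have

$$P(\mu,\nu_k)\le V_k\le P(\mu_k,\nu)\tag{7}$$

for all centered admissible $\mu$ on $S_k$ and $\nu$ on $T_k$.

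Since $0\in C$, the function $G$ is bounded near some point $(0,v_0)$. By (1), $K(x,y)\ge\langle v_0,y\rangle+c|y|-M$ for all small $x$ and all $y$. Symmetrically, $K(x,y)\le\langle u_0,x\rangle-c|x|+M$ for some $u_0$, all small $y$ and all $x$. Taking $\mu$ and $\nu$ in (7) to be uniform on small balls, we get

$$c\int|y|\,d\nu_k-h(\nu_k)-M\le V_k\le-c\int|x|\,d\mu_k+h(\mu_k)+M .$$

By (2), $h(\nu_k)\le\frac c2\int|y|\,d\nu_k+M$, and likewise for $\mu_k$. It follows that $V_k$, the first absolute moments and the entropies are all bounded. By (E), the second moments are bounded too.

Pass to a subsequence along which $V_k\to V$, and $\mu_k\to\bar\mu$ and $\nu_k\to\bar\nu$ weakly. The barycenters and first absolute moments converge, so $\bar\nu$ is centered. The functional $\int|y|\,d\nu-h(\nu)$ is a relative entropy plus a constant, and hence is weakly lower semicontinuous. Therefore $\bar\nu$ has a density and $h(\bar\nu)\ge\limsup h(\nu_k)$. The density is log-concave by (E). Also $\bar\nu(D)=1$, since the boundary of $D$ is a null set.

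Fix $\mu\in\mathcal M(C,0)$. After subtraction of an affine function, $K(\mu,\cdot)$ is nonnegative on $D$, and its extension by zero is lower semicontinuous. Thus (7) gives $P(\mu,\bar\nu)\le V$. By Lemma 3, for each $\varepsilon>0$ there is an admissible $\nu'$ with $P(\mu,\nu')\le V+\varepsilon$ for all such $\mu$. Hence $\inf\sup P\le V$. The symmetric argument gives $P(\bar\mu,\nu)\ge V$ and $\sup\inf P\ge V$. This proves the minimax equality and (6).

Finally, $P$ is convex in $\nu$, so $\inf_{\nu\in\mathcal M(D,y)}P(\mu,\nu)$ is convex in $y$. So is its supremum over $\mu$. Concavity in $x$ follows in the same way from the other expression for $K^\sharp$. ∎

**4. The upper estimate.** The next lemma is a known reformulation of (A); compare [10].

LEMMA 4. *Let $f$ be as in Lemma 1, and suppose $0\in U=\operatorname{int}\operatorname{dom}f$. Then for some $a$,*

$$\sup_{\mu\in\mathcal M(U,0)}\Big\{h(\mu)-\int f\,d\mu\Big\}=\log\int e^{\langle a,\cdot\rangle-f}\le-\log\int e^{-f^*}.$$

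*Equality holds exactly when $f$ is a quadratic polynomial with positive definite Hessian.*

*Proof.* By (5), the supremum equals $\Lambda_f(a)$, where $a$ minimizes $\Lambda_f$. The domain of $\Lambda_f$ is nonempty and open, so the gradient vanishes at $a$. This says that $e^{\langle a,\cdot\rangle-f}$ has barycenter $0$. Apply (A) to $f-\langle a,\cdot\rangle$, whose conjugate is a translate of $f^*$. ∎

THEOREM 2. *On $C\times D$ one has $K^\sharp\le\tilde K$. If equality holds at one point, then $C=R^m$ and*

$$K(x,y)=-\tfrac12\langle Qx,x\rangle+\langle b(y),x\rangle+k(y)\qquad(x\in R^m,\ y\in D),\tag{8}$$

*with $Q$ positive definite, $b$ affine and $k$ convex. Conversely, (8) implies equality everywhere on $C\times D$.*

*Proof.* Put

$$\varphi(y)=-\log\int e^{-F(u,y)}du .$$

This function is convex by (D). It is finite on $D$ by Lemma 1, because $0\in C$, and it equals $+\infty$ outside the closure of $D$. For $y\in D$, the conjugate of $-K(\cdot,y)$ is $u\mapsto F(-u,y)$. Lemma 4 therefore supplies $a(y)$ such that

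$$K(\mu,y)+h(\mu)\le\log\int e^{K(x,y)+\langle a(y),x\rangle}dx\le\varphi(y)\tag{9}$$

for all $\mu\in\mathcal M(C,0)$. Integrating with respect to $\nu$, and using (5) and (4), we find

$$K^\sharp(0,0)\le\inf_{\nu\in\mathcal M(D,0)}\Big\{\int\varphi\,d\nu-h(\nu)\Big\}=-\min_v\Lambda(0,v)=\tilde K(0,0).$$

Suppose (8) holds; this form is preserved by translations. For centered $\mu$, the quantity $K(\mu,y)-k(y)$ does not depend on $y$. The supremum over $\mu$ can thus be taken under the integral with respect to $\nu$, and the equality case of Lemma 4 gives $K^\sharp(0,0)=\tilde K(0,0)$.

Conversely, suppose $K^\sharp(0,0)=\tilde K(0,0)$. Let $g(y)=K(\bar\mu,y)+h(\bar\mu)$, with $\bar\mu$ as in Theorem 1. By (2), the inequalities (9) hold for $\bar\mu$ as well, so $g\le\varphi$. The convex function $g$ is not identically $-\infty$ on $D$, by (6), and so it is finite there. By (5) and (6), there is $v$ with

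$$\int_De^{\langle v,\cdot\rangle-g}\le e^{-K^\sharp(0,0)}=e^{-\tilde K(0,0)}\le\int_De^{\langle v,\cdot\rangle-\varphi}.$$

Since $g\le\varphi$ and both are continuous, $g=\varphi$ on $D$.

Both inequalities in (9) are therefore equalities for $\bar\mu$ and every $y\in D$. The second shows that $-K(\cdot,y)$ is quadratic with positive definite Hessian. The first shows that this Hessian is the inverse covariance matrix $Q$ of $\bar\mu$, which does not depend on $y$. Thus (8) holds with $b=-a$ and $k=K(0,\cdot)$. Finally, $t\langle b(\cdot),x\rangle+k$ is convex for every real $t$ and every $x$. Letting $t\to\pm\infty$ shows that $b$ is affine. ∎

**5. The lower estimate.** We now show that the loss in Theorem 2 is bounded in terms of $m$ alone.

THEOREM 3. *On $C\times D$ one has $K^\sharp\ge\tilde K-\gamma m$.*

The proof depends on the following lemma. A supremum taken inside an integral is at least as large as the same supremum taken outside. The lemma reverses this, at a cost which is independent of the dimension of the space of integration.

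LEMMA 5. *Let $F_0$ be convex on $R^m\times R^n$ and even in its first argument. Suppose its domain has interior points and $F_0(u,y)\ge c(|u|+|y|)-M$. Define*

$$E(x)=\int\sup_u e^{-F_0(u,y)-\langle u,x\rangle}\,dy,\qquad e^{-\psi(u)}=\frac1{E(0)}\int e^{-F_0(u,y)}\,dy .$$

*Then $\psi$ is even and convex, and*

$$E(x)\le16^m\,E(0)\,e^{\psi^*(2x)}\qquad(x\in R^m).$$

*Proof.* Evenness and convexity give $F_0(u,y)\ge F_0(0,y)$. Hence $E(0)=\int e^{-F_0(0,y)}dy$, which is finite and positive, and $\psi\ge\psi(0)=0$. The function $\psi$ is even, and it is convex by (D). Fix $x$ with $\psi^*(2x)<\infty$, and put

$$\ell(y)=\int e^{-F_0(u,y)-\langle u,x\rangle}du,\qquad\beta(y)=\int e^{-F_0(u,y)/2}du,\qquad Z_0=\iint e^{-F_0}.$$

We first bound $\int\ell$ from above. Since $-\langle u,x\rangle\le\frac12\psi(u)+\frac12\psi^*(2x)$ and $\frac12\psi(u)\ge\psi(u/2)$,

$$\int\ell=E(0)\int e^{-\psi(u)-\langle u,x\rangle}du\le E(0)\,e^{\psi^*(2x)/2}\int e^{-\psi(u/2)}du=2^me^{\psi^*(2x)/2}Z_0 .\tag{10}$$

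Next fix $y$, $y'$ and $u'$. In the integral defining $\ell(\frac{y+y'}2)$, write the variable of integration as $\frac{u+u'}2$. Convexity of $F_0$ gives

$$\ell\Big(\frac{y+y'}2\Big)\ge2^{-m}e^{-(F_0(u',y')+\langle u',x\rangle)/2}\int e^{-(F_0(u,y)+\langle u,x\rangle)/2}du .$$

The last integral is at least $\beta(y)$, because $F_0(\cdot,y)$ is even and $\cosh\ge1$. Squaring and taking the supremum over $u'$, we obtain

$$\ell\Big(\frac{y+y'}2\Big)^2\ge4^{-m}\beta(y)^2\,\sup_{u'}e^{-F_0(u',y')-\langle u',x\rangle}.$$

This supremum is finite for each $y'$, since $\beta$ is positive on an open set and $\ell$ is integrable. Now (D) yields

$$\Big(\int\ell\Big)^2\ge4^{-m}E(x)\int\beta^2 .\tag{11}$$

Finally, by the Cauchy–Schwarz inequality,

$$Z_0^2\le\Big(\int e^{-F_0(0,y)/2}\beta(y)\,dy\Big)^2\le E(0)\int\beta^2 .\tag{12}$$

Combining (10), (11) and (12) proves the lemma. ∎

*Proof of Theorem 3.* By (4), it suffices to prove $K^\sharp(0,0)\ge-\Lambda(0,v)-\gamma m$ whenever $\Lambda(0,v)$ is finite. Subtracting $\langle v,y\rangle$ from $K$ and $F$ does not change the payoff for centered $\nu$. We may therefore assume $v=0$. Then $Z=\iint e^{-F}$ is finite, and Lemma 1 implies $F(u,y)\ge c(|u|+|y|)-M$.

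Symmetrize $F$ in its first argument by setting

$$F_0(u,y)=\inf_a\tfrac12\{F(a+u,y)+F(a-u,y)\}.$$

This function satisfies the hypotheses of Lemma 5. Applying (C) for each $y\in D$ gives

$$E(0)\int e^{-\psi}=\iint e^{-F_0}\le2^mZ .\tag{13}$$

Since $a+u$ and $a-u$ range independently over $R^m$, formula (1) gives

$$K_0(x,y):=\inf_u\{F_0(u,y)+\langle u,x\rangle\}=\tfrac12\{K(x,y)+K(-x,y)\}.$$

Thus $E(x)=\int e^{-K_0(x,y)}dy$.

Let $\Omega$ be the interior of $\{x\mid\psi^*(2x)<\infty\}$. It contains $0$, since $\psi(u)\ge c|u|-M$. For $x\in\Omega$, Lemma 5 shows that $E(x)<\infty$. Hence $K(x,y)>-\infty$ for some $y\in D$, so $x\in\operatorname{dom}_1K$. It follows that $\Omega\subset C$.

Let $S\subset\Omega$ be a compact symmetric convex neighborhood of $0$, and let $\mu$ have density proportional to $e^{-\psi^*(2x)}$ on $S$. This measure is even and belongs to $\mathcal M(C,0)$. For every admissible $\nu$, inequality (2) and Lemma 5 give

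$$\begin{aligned}P(\mu,\nu)&=\int\{K_0(x,\nu)-h(\nu)\}\,d\mu(x)+h(\mu)\\&\ge-\int\log E\,d\mu+h(\mu)\\&\ge-\log(16^mE(0))+\log\int_Se^{-\psi^*(2x)}dx .\end{aligned}$$

Let $S$ increase to $\Omega$. By (B) and (13),

$$e^{K^\sharp(0,0)}\ge\frac{2^{-5m}}{E(0)}\int e^{-\psi^*}\ge\frac{2^{-6m}}{E(0)\int e^{-\psi}}\ge\frac{2^{-7m}}Z .$$

Since $\log Z=\Lambda(0,0)$, this is the required inequality. ∎

**6. Duality for mixed values.** The function $\tilde K$ controls the game for $K^*$ as well as the game for $K$.

LEMMA 6. *On $C^*\times D^*$ one has $\tilde K^*\le(K^*)^\sharp\le\tilde K^*+\gamma n$. The first inequality is an equality when $K$ is a quadratic polynomial.*

*Proof.* The function $N(v,u)=-K^*(u,v)$ is closed, nondegenerate and concave-convex on $R^n\times R^m$. By (1), its first parent is $(y,u)\mapsto F(u,-y)$. The Laplace transform associated with $N$ is therefore $(v,x)\mapsto\Lambda(-x,v)$, and (4) gives $\tilde N(v,u)=-\tilde K^*(u,v)$. By Theorem 1, $N^\sharp(v,u)=-(K^*)^\sharp(u,v)$. Now apply Theorems 2 and 3 to $N$. If $K$ is quadratic, then so is $N$, and $N$ has the form (8). ∎

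In the next theorem, $(K^\sharp)^*(u,v)$ may be read as either the lower or the upper saddle value of $\langle u,x\rangle+\langle v,y\rangle-K^\sharp(x,y)$, minimized over $x\in C$ and maximized over $y\in D$.

THEOREM 4. *Let $K$ be a closed proper nondegenerate concave-convex function on $R^m\times R^n$. Then*

$$-\gamma m\le(K^*)^\sharp-(K^\sharp)^*\le\gamma n\qquad\text{on }C^*\times D^*.$$

*The middle term is zero when $K$ is a quadratic polynomial. For all $m$ and $n$, it takes each of the values $-m\log(2\pi/e)$ and $n\log(2\pi/e)$ for a suitable $K$.*

*Proof.* By (3) and [18, 36.3 and 37.1.2], both conjugates of $\tilde K$, computed over $C\times D$, equal $\tilde K^*$ on $C^*\times D^*$. Conjugation reverses order, so Theorems 2 and 3 give

$$\tilde K^*\le(K^\sharp)^*\le\tilde K^*+\gamma m .$$

The first inequality is an equality for quadratic $K$. Comparison with Lemma 6 proves the first two assertions.

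For the last, let $f$ be the indicator function of $[0,\infty)$, so that $f^*$ is the indicator function of $(-\infty,0]$. By (5), $f^\sharp(y)=\frac12\log2\pi-1-\log y$ for $y>0$. For $v<0$ it follows that

$$(f^\sharp)^*(v)=-\tfrac12\log2\pi-\log|v|,\qquad(f^*)^\sharp(v)=\tfrac12\log2\pi-1-\log|v| .$$

The difference is $\log(2\pi/e)$. By (5), mixed values are additive over sums of functions of separate coordinates, and so are conjugates. Hence $K=-|x|^2/2+\sum_jf(y_j)$ and $K=-\sum_if(x_i)+|y|^2/2$ give the two stated values. ∎

COROLLARY. *If in addition $K(-x,-y)=K(x,y)$, then*

$$-\gamma m\le K^\sharp(0,0)+(K^*)^\sharp(0,0)\le\gamma n .$$

*The two terms are also the values of the games for $K$ and $K^*$ with no constraint on the barycenters.*

*Proof.* The four sets $C,D,C^*,D^*$ are symmetric and contain $0$. The function $K^\sharp$ is even and concave-convex, so $(0,0)$ is a saddle point of it. Thus $(K^\sharp)^*(0,0)=-K^\sharp(0,0)$, and Theorem 4 applies.

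With or without the centering constraint, $\inf_\nu P(\mu,\nu)$ is concave in $\mu$ and invariant under reflection. Its supremum may therefore be taken over even $\mu$. For even $\mu$, the infimum may likewise be taken over even $\nu$. So the constraint does not affect the lower value, and the same argument applies to the upper value. ∎

We return to (I) and (II). Call a convex-concave function $L$ nondegenerate if $-L$ is, and put $L^\sharp=-(-L)^\sharp$ and $\tilde L=-\widetilde{(-L)}$. Consider

$$(\mathrm I^\sharp)\qquad\operatorname*{maximin}_{x,\ y}\ \{K^\sharp(x,y)-L^\sharp(A(x,y))\},$$

$$(\mathrm{II}^\sharp)\qquad\operatorname*{minimax}_{z,\ w}\ \{(L^*)^\sharp(z,w)-(K^*)^\sharp(A^*(z,w))\},$$

each over the product set on which both of its terms are defined. Thus each term is played in mixed strategies, and the linear transformation links the barycenters. We use the conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

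Following [16], (I) is *strongly consistent* if $A$ maps some point of $\operatorname{ri}\operatorname{dom}K$ into $\operatorname{ri}\operatorname{dom}L$. The definition for (II) is the same with $A^*$, $L^*$ and $K^*$. Theorem 2 of [16] states that, for closed proper $K$ and $L$, strong consistency of (I) implies

$$\sup\inf(\mathrm I)\le\sup\inf(\mathrm{II})\le\inf\sup(\mathrm{II})\le\inf\sup(\mathrm I).\tag{14}$$

It also gives the statement with (I) and (II) interchanged.

THEOREM 5. *Let $K$ and $L$ be closed, proper and nondegenerate. If (I) is strongly consistent, then*

$$\sup\inf(\mathrm I^\sharp)-\gamma(n+q)\le\sup\inf(\mathrm{II}^\sharp)\le\inf\sup(\mathrm{II}^\sharp)\le\inf\sup(\mathrm I^\sharp)+\gamma(m+p).$$

*If (II) is strongly consistent, then*

$$\sup\inf(\mathrm{II}^\sharp)-\gamma(m+p)\le\sup\inf(\mathrm I^\sharp)\le\inf\sup(\mathrm I^\sharp)\le\inf\sup(\mathrm{II}^\sharp)+\gamma(n+q).$$

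*Proof.* Let $(\tilde{\mathrm I})$ and $(\widetilde{\mathrm{II}})$ be the dual pair formed from $\tilde K$, $\tilde L$ and $A$. By (3), their feasible sets are those of $(\mathrm I^\sharp)$ and $(\mathrm{II}^\sharp)$. For the same reason, each is strongly consistent exactly when the corresponding original problem is.

Theorems 2 and 3, applied to $K$ and $-L$, give

$$0\le(\tilde K-\tilde LA)-(K^\sharp-L^\sharp A)\le\gamma(m+p)$$

on the primal feasible set. Since $L^*(z,w)=-(-L)^*(-z,-w)$, Lemma 6 applied to $K$ and $-L$ gives

$$0\le(\tilde L^*-\tilde K^*A^*)-\big((L^*)^\sharp-(K^*)^\sharp A^*\big)\le\gamma(n+q)$$

on the dual feasible set.

If (I) is strongly consistent, then (14) holds for $(\tilde{\mathrm I})$ and $(\widetilde{\mathrm{II}})$. Consequently

$$\sup\inf(\mathrm I^\sharp)\le\sup\inf(\tilde{\mathrm I})\le\sup\inf(\widetilde{\mathrm{II}})\le\sup\inf(\mathrm{II}^\sharp)+\gamma(n+q),$$

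$$\inf\sup(\mathrm{II}^\sharp)\le\inf\sup(\widetilde{\mathrm{II}})\le\inf\sup(\tilde{\mathrm I})\le\inf\sup(\mathrm I^\sharp)+\gamma(m+p).$$

Since $\sup\inf\le\inf\sup$ always holds, the first assertion follows. The second follows in the same way from the dual form of (14). ∎

One may also leave $L$ and $L^*$ unmixed. The same proof, with $L$ in place of $\tilde L$, then applies to every closed proper $L$, and the error terms become $\gamma m$ and $\gamma n$. In particular, adding constraints on the barycenters does not increase the error bound, as long as strong consistency is kept.

**7. Fibers of convex bodies.** We finish with a geometric consequence of Theorem 3. Let $B\subset R^m\times R^n$ be a convex body, let $T$ be its projection on $R^n$, and let $B_y=\{u\mid(u,y)\in B\}$. Write $|\cdot|$ for the volume of a set and $\delta^*(\cdot\mid S)$ for the support function of $S$. The *mean fiber* $\Sigma\subset R^m$, introduced for polytopes by Billera and Sturmfels [5], is defined by

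$$\delta^*(x\mid\Sigma)=\frac1{|T|}\int_T\delta^*(x\mid B_y)\,dy .$$

It is contained in the fiber over the centroid of $T$. The inequality of Rogers and Shephard [19] therefore gives $|\Sigma|\,|T|\le\binom{m+n}m|B|$, with a constant which is unbounded in $n$ when $m\ge1$. This dependence can be removed.

THEOREM 6. *For every convex body $B\subset R^m\times R^n$,*

$$|\Sigma|\,|T|\le2^{7m}|B| .$$

*Proof.* Translate $B$ so that $T$ has centroid $0$, and let $F$ be the indicator function of $B$. The corresponding saddle function is nondegenerate, with $C=R^m$, $D=\operatorname{int}T$ and $K(x,y)=-\delta^*(-x\mid B_y)$. By (4), $\tilde K(0,0)\ge-\log|B|$.

Let $\nu$ be uniform on $T$. By Lemma 3, followed by Lemma 4 for $f(x)=\delta^*(-x\mid\Sigma)$,

$$\begin{aligned}K^\sharp(0,0)&\le\sup_{\mu\in\mathcal M(R^m,0)}P(\mu,\nu)\\&=\sup_{\mu\in\mathcal M(R^m,0)}\Big\{h(\mu)-\int f\,d\mu\Big\}-\log|T|\\&\le-\log|\Sigma|-\log|T| .\end{aligned}$$

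Theorem 3 completes the proof. ∎

Exponential dependence on $m$ cannot be avoided. For the body with fibers $[0,y]\times[0,1-y]$ over $0\le y\le1$, the ratio $|\Sigma|\,|T|/|B|$ equals $3/2$, and the ratio is multiplicative under Cartesian products.
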